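# The Limits of Bootstrapping for Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how accurate a differentially private synthetic dataset can be when each released record is computed from at most $q$ private records. Smoothed bootstrapping has $q=1$. Consider $n$ samples from a $10$-Lipschitz density on $[0,1]^d$, with $d\ge2$ fixed, $\epsilon\le1$, $\delta\le1/(2n)$ and $q\le\sqrt{n\epsilon}$. The optimal Kolmogorov-Smirnov error of the released records is
$$\min\{(n\epsilon)^{-2/(d+2)},\ 1/q\},$$
up to a constant factor when the first term is smaller and a polylogarithmic factor otherwise. For fixed $q$, the lower bound persists for quadratic densities when $n\delta$ is small. For fixed $q$, $\delta=0$ and independently drawn records, the optimal error is of order $(n\epsilon)^{-2/(d+6)}$, so no smoothing kernel improves the exponent of Wasserman and Zhou. In contrast, for fixed $\epsilon$ and polynomially small $\delta$, a signed combination of finitely many bootstraps has error $O(n^{-1/2})$ in every fixed dimension.

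## 1. Introduction

Many simple methods for synthesizing data work one record at a time. They select a private record, or a few, and publish a perturbed version. Examples include the smoothed bootstrap (Silverman and Young, 1987), shuffled randomized response, and random mixing (Lee et al., 2019). Their output can be analyzed like ordinary data, and no model has to be fitted. How much accuracy does this simplicity cost under differential privacy (DP)?

Wasserman and Zhou (2010) showed that sampling from a smoothed histogram gives pure DP with Kolmogorov-Smirnov (KS) error $O(\sqrt{\log n}\,n^{-2/(d+6)})$ for Lipschitz densities. *Delving into Bootstrapping for Differential Privacy* (Anonymous) studies this procedure under $(\epsilon,\delta)$-DP and calls it the *bootstrapping mechanism* (BM). After a linear debiasing step, it states the rate $O(\sqrt{\log n}\,n^{-4/(d+4)})$. Both rates deteriorate with the dimension, whereas the nonprivate minimax rate is $n^{-1/2}$. One might hope to close the gap with a better kernel, with correlated perturbations, or by mixing several private records.

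We prove a lower bound that covers all three options. For Lipschitz densities (with constant at least $10$), fixed $d\ge3$, fixed $\epsilon\le1$ and $\delta\le1/(2n)$, our contributions are as follows.

1. Mixing $q$ records cannot improve the error $n^{-2/(d+2)}$ by more than a constant until $q$ exceeds $n^{2/(d+2)}$. Error $O(n^{-1/2})$ requires $q=\Omega(\sqrt n)$, and $q=\tilde O(\sqrt n)$ suffices.
2. We find the optimal error of smoothed bootstraps, up to constants, for every $\delta$ in this range. A suitably tuned BM attains it.
3. For fixed $q$ and small $n\delta$, the exponent $2/(d+2)$ cannot be improved even for quadratic densities bounded away from zero.
4. For polynomially small $\delta$, debiasing and combining the BM on a constant number of grids attains $O(n^{-1/2})$.

## 2. Related Work

The closest work is that of Wasserman and Zhou (2010) and Anonymous, who give upper bounds for particular mechanisms. We know of no earlier KS lower bound over all smoothing kernels, or in terms of the number of records mixed. Rare records were identified as an obstacle to private sampling by Chaudhuri and Mishra (2006).

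Mechanisms that process the whole dataset can do better. Noisy dyadic counts (Dwork et al., 2010; Chan et al., 2011) give the KS rate $n^{-1/2}$ for fixed $\epsilon$, and we use them as a subroutine. Boedihardjo et al. (2022) resample from a globally fitted distribution, and Ding et al. (2026) obtain minimax rates for smooth queries. Raskhodnikova et al. (2021) study how large a dataset must be to yield one private sample. Blocki et al. (2025) show that privacy and sublinear time can be incompatible for a problem based on marginals. Our restriction applies to each released record separately, so the release as a whole may use all the data.

The exponent $2/(d+2)$ also occurs in the squared error per user of single-message shuffle protocols for summation (Balle et al., 2019; Asi et al., 2024). The volume comparison that ends our lower bounds is in the same spirit. Our main work is to show that a generator must copy individual records closely, although it is only asked to match a distribution.

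We borrow the quadratic test function from the theory of positive operators (Korovkin, 1960), sampling with geometric dummy counts from Murakami et al. (2025), and the combination of grids from Smolyak (1963) and Griebel et al. (1992).

## 3. Problem Statement

Let $\Sigma=[0,1]^d$ and $D\in\Sigma^n$. A generator $\mathcal M$ maps $D$ to a random list $D^*=(x_1^*,\dots,x_m^*)$ of points of $\Sigma$. We write $D\sim D'$ if the datasets differ in one entry.

**Definition 1 (DP).** $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$ for all measurable $S$ and all $D\sim D'$.

**Definition 2 (Fan-in).** $\mathcal M$ has *fan-in* $q$ if it has the following form. It draws a secret random seed, independent of $D$, which determines $m\ge1$. Each $x_j^*$ is then computed from the seed by reading at most $q$ entries of $D$, possibly adaptively. $\mathcal M$ is a *bootstrap* if $m$ is fixed and the released records are i.i.d. given $D$.

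The seed is shared, so the perturbations may be arbitrarily correlated. Sampling with replacement and applying any Markov kernel gives a bootstrap of fan-in $1$. A nearest-neighbor search over $D$, on the other hand, reads every record.

For a signed measure $\nu$, the KS norm is $\|\nu\|=\sup_{t\in\Sigma}|\nu([0,t])|$, where $[0,t]=\prod_j[0,t_j]$. Let $D$ consist of i.i.d. samples from a distribution $P$ with density $p$, and let $P^*$ be the empirical distribution of $D^*$. The risk over a class $\mathcal C$ is
$$R(\mathcal M,\mathcal C)=\sup_{p\in\mathcal C}\mathbb E\|P^*-P\|.$$
Fix $0<\beta\le1$ and $H\ge10$. Let $\mathcal P$ be the class of densities with $|p(x)-p(x')|\le H\|x-x'\|_\infty^\beta$. Set
$$N=n\epsilon,\qquad a=1+\beta,\qquad\theta=\frac a{d+a}.$$
Throughout, $0<\epsilon\le1$, $N\ge1$, $0\le\delta\le1/(2n)$ and $1\le q\le n$. Positive constants $c,C$ depend only on $d,\beta,H$ unless stated otherwise.

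For a product grid on $\Sigma$, let $\Pi\nu$ be the measure obtained by spreading the mass of each cell uniformly over that cell. Grid intervals are closed on the right, and the first one contains $0$.

**Proposition 1.**

(i) *The empirical distribution $Q_m$ of $m$ i.i.d. samples from any $Q$ satisfies $\mathbb E\|Q_m-Q\|\le C/\sqrt m$.*

(ii) *$\|\Pi\nu\|$ is attained at a grid point, and $\|\Pi\nu\|\le\|\nu\|$.*

(iii) *For cubic cells of side $h$ and $p\in\mathcal P$, we have $\|\Pi P-P\|\le dHh^a$.*

Part (i) follows from Kiefer (1961). Part (ii) holds because the distribution function of $\Pi\nu$ is multilinear on each cell. In (iii), only cells cut by the boundary of $[0,t]$ contribute. Their total volume is at most $dh$, and the two densities differ by at most $Hh^\beta$.

## 4. Challenges of Accuracy via Bootstrapping

We first describe the obstacle informally. Suppose that a generator has error $b\ll1/q$, and that half of the domain is unpopulated.

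**Population uniques resemble small subpopulations.** A density in $\mathcal P$ can put a large multiple of the mass $b$ on a slab of width $r\approx b^{1/a}$ in the empty half. The generator must reproduce this mass. Among the $q$ records that it reads, it rarely sees two from the slab. Nor can it rely on those rare occasions, because their contribution grows at least quadratically with the mass of the slab. It must therefore copy a lone record into the correct slab. This applies along every axis, so the record is copied into the correct cube of side $r$.

**Every location needs cover.** A population unique may appear in any of about $r^{-d}$ cubes, where it adds output mass about $1/n$. Privacy requires each cube to receive mass about $1/(n\epsilon)$ even when it is empty. All this mass is error. Hence $b\gtrsim r^{-d}/N$, which gives $b\gtrsim N^{-\theta}$.

## 5. Optimal Rates for Bootstrapping

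In this section, we state the lower bounds and the algorithms that meet them. The proofs are in the appendix.

### 5.1. Algorithms and Main Results

We use three algorithms. The first two work on a grid of $s$ equal cells and place each released record uniformly in its cell.

1. **BM** (Anonymous). Add $k$ fictitious records to each cell, and draw $m$ cells from the resulting histogram with replacement.
2. **Thinning.** Keep each record independently with probability $\tanh(\epsilon/2)$. To each cell independently, add $i\ge0$ fictitious records with probability $2^{-i-1}$. Add one uniform record, and release everything in random order.
3. **Splitting.** Choose $\lfloor N/(2q)\rfloor$ disjoint random groups of $q$ records. Fit a distribution to noisy dyadic counts in each group, and sample from the average of the fits. Appendix B gives the details.

Their fan-ins are $1$, $1$ and $q$.

**Theorem 2.** *Every $(\epsilon,\delta)$-DP generator of fan-in $q$ satisfies*
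$$R(\mathcal M,\mathcal P)\ge c\min\{N^{-\theta},\,1/q\}.$$

**Theorem 3.** *For every $q$, there is an $(\epsilon,0)$-DP generator of fan-in $q$ with*
$$R(\mathcal M,\mathcal P)\le C\left(N^{-1/2}+\min\Big\{N^{-\theta},\ \frac{\log^{2d+1}(2q)}q\Big\}\right).$$

Since $\theta\le1/2$ for $d\ge2$, with strict inequality for $d\ge3$, we obtain the following.

**Corollary 4.** *Let $d\ge2$. The optimal risk at fan-in $q$ is $\Theta(N^{-\theta})$ for $q\le N^\theta$, and $\tilde\Theta(1/q)$ for $N^\theta\le q\le\sqrt N$. For $d\ge3$ and fixed $\epsilon$, risk $O(n^{-1/2})$ requires fan-in $\Omega(\sqrt n)$ and is attained with fan-in $O(\sqrt n\log^{2d+1}n)$.*

The parameter $\delta$ plays no role in these rates. It does matter when the records must be drawn independently. Define
$$\lambda=\frac{\log(1/\delta)}{\log(2n)}\in[1,\infty],\qquad \ell=\min\{\lambda,\ N^{2\theta/(1+2\theta)}\},\qquad\alpha=(\ell/N)^\theta .$$

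**Theorem 5.** *Every $(\epsilon,\delta)$-DP bootstrap of fan-in $q$, of any size $m$, satisfies*
$$R(\mathcal M,\mathcal P)\ge c\min\{\alpha,\,1/q\}.$$
*Conversely, suppose that $\delta=0$, or that $d>a$ and $\epsilon\ge n^{-1/2}$. Then the BM with suitable $s,k,m$ is $(\epsilon,\delta)$-DP and has risk at most $C\alpha$.*

For $\beta=1$ and $\delta=0$, we have $\alpha=N^{-2/(d+6)}$. This case of the upper bound is due to Wasserman and Zhou, up to a logarithmic factor. For $\delta>0$ we need a sharper privacy analysis of the BM. The conditions in Anonymous require $k\gtrsim\sqrt{m\log(1/\delta)}/\epsilon$, whereas Theorem 5 uses $k=O(1/\epsilon)$ when $\delta$ is polynomially small.

### 5.2. Connection to Positive Operators

The hard densities in Theorem 2 have narrow bumps and vanish on part of the domain. For fixed fan-in, neither feature is needed. Let $\mathcal Q$ be the class of densities that are polynomials of degree at most two with values in $[1/2,3/2]$.

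**Theorem 6.** *There is $c=c(d,q)>0$ such that every $(\epsilon,\delta)$-DP generator of fan-in $q$ with $\delta\le c/n$ satisfies*
$$R(\mathcal M,\mathcal Q)\ge cN^{-2/(d+2)}.$$
*If $\mathcal M$ is a bootstrap and $\delta=0$, then $R(\mathcal M,\mathcal Q)\ge cN^{-2/(d+6)}$.*

The densities in $\mathcal Q$ are uniformly Lipschitz. By Theorems 3 and 5, the first bound is therefore tight for $d\ge2$, and the second for every $d$. Thus a finite-dimensional model already forces the nonparametric exponents.

The reason is an analogue of Korovkin's theorem. A positive operator that nearly preserves low-degree polynomials has a small mean squared displacement. With $q$ inputs, we show that the output must typically lie close to one of them.

### 5.3. Utility for Estimating Data Distribution

Our lower bounds concern the released records as they stand. They do not apply to the debiased estimator of Anonymous, which is a signed measure. The rate stated for that estimator cannot hold for $d\le3$, where it is faster than the nonprivate minimax rate. For $d\ge4$, it can be improved to the minimax rate.

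Let $B=\lceil n^{1/(4d)}\rceil$. For each $j\in\mathbb Z_{\ge0}^d$ with $|j|=\sum_ij_i\le3d$, take the grid with $B^{j_i}$ equal intervals along axis $i$. It has $s_j=B^{|j|}$ cells and averaging operator $\Pi_j$. There are $G=\binom{4d}d$ such grids. Run the BM independently on each, with pseudocount $k$ and size $\lfloor n/G\rfloor$, and let $P_j^*$ be the empirical distribution of the output. With $U$ the uniform distribution, put
$$\nu_j=\frac{n+ks_j}n\,\Pi_jP_j^*-\frac{ks_j}n\,U,\qquad \hat\nu=\sum_{|j|\le3d}c_j\nu_j,\qquad c_j=\sum_{\substack{e\in\{0,1\}^d\\|j|+|e|\le3d}}(-1)^{|e|}.$$
Each $\nu_j$ is the estimator of Anonymous on a rectangular grid.

**Theorem 7.** *Suppose that $n\ge G$, $\delta>0$ and $k=\lceil20\epsilon^{-2}\log(1/\delta)\rceil\le n^{1/4}$. Then the $G$ runs are jointly $(\epsilon,\delta)$-DP, and for every bounded density $p$,*
$$\mathbb E\|\hat\nu-P\|\le C(1+\|p\|_\infty)\,n^{-1/2}.$$

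*Table 1. Optimal KS error for $\beta=1$, fixed $d\ge3$ and fixed $\epsilon$. Here $\kappa>1$ is a constant.*

| Release | $\delta$ | Optimal error |
|---|---|---|
| Bootstrap of fixed fan-in | $0$ | $\Theta(n^{-2/(d+6)})$ |
| Bootstrap of fixed fan-in | $n^{-\kappa}$ | $\Theta(n^{-2/(d+2)})$ |
| Generator with $q\le n^{2/(d+2)}$ | $\le1/(2n)$ | $\Theta(n^{-2/(d+2)})$ |
| Generator with $n^{2/(d+2)}\le q\le\sqrt n$ | $\le1/(2n)$ | $\tilde\Theta(1/q)$ |
| Signed combination of BM runs | $n^{-\kappa}$ | $\Theta(n^{-1/2})$ |

## 6. Conclusion

Under the conditions of Theorem 5, adding pseudocounts to a histogram is an optimal way to smooth a bootstrap record by record. Substantially better accuracy requires mixing many private records into each released one, or processing the release further. The logarithmic factor in the $1/q$ regime remains open, as does the tradeoff for smoother densities when $q$ grows.

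## References

Anonymous. Delving into bootstrapping for differential privacy. Manuscript.

H. Asi, V. Feldman, J. Nelson, H. Nguyen, K. Talwar, and S. Zhou. Private vector mean estimation in the shuffle model: Optimal rates require many messages. *ICML*, 2024.

B. Balle, G. Barthe, and M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. *NeurIPS*, 2018.

B. Balle, J. Bell, A. Gascón, and K. Nissim. The privacy blanket of the shuffle model. *CRYPTO*, 2019.

J. Blocki, H. Fichtenberger, E. Grigorescu, and T. Mukherjee. Differential privacy and sublinear time are incompatible sometimes. *ITCS*, 2025.

M. Boedihardjo, T. Strohmer, and R. Vershynin. Private sampling: A noiseless approach for generating differentially private synthetic data. *SIAM Journal on Mathematics of Data Science*, 4(3), 2022.

T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM Transactions on Information and System Security*, 14(3), 2011.

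K. Chaudhuri and N. Mishra. When random sampling preserves privacy. *CRYPTO*, 2006.

R. Ding, Y. He, and Y. Zhu. Minimax optimal differentially private synthetic data for smooth queries. arXiv:2602.01607, 2026.

C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

M. Griebel, M. Schneider, and C. Zenger. A combination technique for the solution of sparse grid problems. In *Iterative Methods in Linear Algebra*, 1992.

J. Kiefer. On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific Journal of Mathematics*, 11, 1961.

P. P. Korovkin. *Linear Operators and Approximation Theory*. Hindustan Publishing, 1960.

K. Lee, H. Kim, K. Lee, C. Suh, and K. Ramchandran. Synthesizing differentially private datasets using random mixing. *ISIT*, 2019.

T. Murakami, Y. Sei, and R. Eriguchi. Augmented shuffle protocols for accurate and robust frequency estimation under differential privacy. *IEEE Symposium on Security and Privacy*, 2025.

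S. Raskhodnikova, S. Sivakumar, A. Smith, and M. Swanberg. Differentially private sampling from distributions. *NeurIPS*, 2021.

B. W. Silverman and G. A. Young. The bootstrap: To smooth or not to smooth? *Biometrika*, 74(3), 1987.

S. A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady*, 4, 1963.

L. Wasserman and S. Zhou. A statistical framework for differential privacy. *Journal of the American Statistical Association*, 105(489), 2010.

## A. Proof of Theorem 2

Let $\mathcal M$ have fan-in $q$, and let $Y$ be a uniformly chosen record of its output. By post-processing, $Y$ is $(\epsilon,\delta)$-DP. For later use, we allow $Y$ to have its own privacy parameters $(\epsilon',\delta')$, with $0<\epsilon'\le1$.

**Lemma 1.** *There is a Markov kernel $A$ from $\Sigma^q$ to $\Sigma$, symmetric in its $q$ inputs, with the following properties. Write $T_P=\int A\,dP^q$.*

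(a) *For data drawn from $P$, we have $\|T_P-P\|\le\mathbb E\|P^*-P\|$.*

(b) *Given any distribution $P_0$, let $A_0=T_{P_0}$ and $A_1(x,\cdot)=\int A(x,x_2,\dots,x_q;\cdot)\,dP_0^{q-1}$. If $Y$ is $(\epsilon',\delta')$-DP, then for every $x$ and every measurable $S$,*
$$qA_1(x,S)\le(q+2n\epsilon')A_0(S)+n\delta'.\tag{1}$$

*Proof.* By adding unused reads, assume that the computation of $Y$ reads exactly $q$ distinct entries. Given the seed and the chosen output position, $Y$ is a function of the sequence of values read. Let $A(v_1,\dots,v_q;\cdot)$ be the law of this function at $(v_1,\dots,v_q)$.

Suppose that the dataset is presented in uniformly random order. Each new read then returns a uniformly chosen unread record, whichever position is requested. The values read are therefore an ordered sample without replacement, independent of the seed and the output position. This sample is exchangeable, so averaging $A$ over permutations of its inputs does not change the law of $Y$.

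For i.i.d. data, this law is $T_P=\mathbb EP^*$, and (a) follows from Jensen's inequality.

For (b), draw $X_1,\dots,X_n$ independently from $P_0$. Present the adjacent datasets $(x,X_2,\dots,X_n)$ and $(X_1,\dots,X_n)$ in the same random order. Averaging the DP inequality gives
$$(1-q/n)A_0(S)+(q/n)A_1(x,S)\le e^{\epsilon'}A_0(S)+\delta'.$$
Now use $e^{\epsilon'}-1\le2\epsilon'$. □

Theorem 2 is the case $(\epsilon',\delta')=(\epsilon,\delta)$ of the next lemma.

**Lemma 2.** *If $Y$ is $(\epsilon',\delta')$-DP and $\delta'\le1/(2n)$, then $R(\mathcal M,\mathcal P)\ge c\min\{(n\epsilon')^{-\theta},1/q\}$.*

*Proof.* Take any $b>2^dR(\mathcal M,\mathcal P)$. By Lemma 1(a) and inclusion-exclusion, $|T_P(I)-P(I)|\le b$ for every $p\in\mathcal P$ and every axis-parallel box $I$. Set
$$\Lambda=16d+8,\qquad t=\Lambda b,\qquad u=\Lambda^2b.$$
We may assume that $qu\le1/2$ and $4^du\le2^{-a}$, since otherwise $b\ge c/q$. Let $J\ge1$ be the largest integer for which $r=1/(2J)$ satisfies $r^a\ge4^du$. Maximality gives
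$$r\le2(4^du)^{1/a}\le Cb^{1/a}.\tag{2}$$

*Step 1: the test densities.* Let $p_0(x)=8(x_1-1/2)_+$. This density has Hölder constant at most $8$ and vanishes on $E=\{x:x_1\le1/2\}$. Define $A_0,A_1$ from $P_0$ as in Lemma 1.

Tile $E$ by $1/(2r^d)$ cubes of side $r$. A *slab in direction $j$* is the union of those cubes that share a given $j$th coordinate interval. Each slab is a box of volume at least $r/2$. Let
$$\Phi(x)=\prod_{j=1}^d\frac{\operatorname{dist}(x_j,r\mathbb Z)}r,$$
and let $\mu$ have density proportional to $\Phi\mathbb 1_E$. All the cubes have equal $\mu$-mass. For a slab $S$, the conditional distribution $\mu_S$ has density $4^d\Phi\mathbb 1_S/\operatorname{vol}(S)$.

The function $\Phi$ vanishes on cube boundaries. Hence $\Phi\mathbb 1_S$ takes values in $[0,1]$ and has Lipschitz constant at most $d2^{1-d}/r\le1/r$. Its Hölder constant is thus at most $r^{-\beta}$, and that of the density of $\mu_S$ is at most $2\cdot4^dr^{-a}\le2/u$. Consequently, $P_v=(1-v)P_0+v\mu_S$ has its density in $\mathcal P$ for all $0\le v\le u$.

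*Step 2: isolating one record.* Fix $S$. Conditioning on the number of inputs drawn from $\mu_S$ gives
$$T_{P_v}=\sum_{i=0}^qw_i(v)\bar A_i,\qquad w_i(v)=\binom qiv^i(1-v)^{q-i}.$$
The $\bar A_i$ are probability measures that do not depend on $v$, with $\bar A_0=A_0$ and $\bar A_1=\int A_1(x,\cdot)\,d\mu_S(x)$. Accuracy on the boxes $E$ and $S$ yields
$$A_0(E)\le b,\quad T_{P_t}(S)\ge t-b,\quad T_{P_t}(E\setminus S)\le2b,\quad T_{P_u}(E)\le2u.\tag{3}$$
Since $(1-u)^q\ge1/2$, we have $w_i(t)\le2\Lambda^{-2}w_i(u)$ for $i\ge2$. All terms are nonnegative, so
$$\sum_{i\ge2}w_i(t)\bar A_i(E)\le2\Lambda^{-2}T_{P_u}(E)\le4b.$$
With (3), this gives $w_1(t)\bar A_1(S)\ge t-6b$ and $w_1(t)\bar A_1(E\setminus S)\le2b$. Since $qt/2\le w_1(t)\le qt$,
$$q\bar A_1(S)\ge1-6/\Lambda,\qquad q\bar A_1(E\setminus S)\le4/\Lambda.\tag{4}$$

*Step 3: intersecting the slabs.* For $x\in E$, let $S_j(x)$ be the slab in direction $j$ containing $x$, and let $K(x)=\bigcap_jS_j(x)$ be the cube containing $x$. Then
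$$A_1(x,K(x))\ge A_1(x,S_1(x))-\sum_{j=2}^dA_1(x,E\setminus S_j(x)).$$
The kernel $A_1$ is the same for all slabs. Averaging (4) over the slabs of each direction therefore gives
$$\int qA_1(x,K(x))\,d\mu(x)\ge1-\frac{4d+2}\Lambda=\frac34.$$

*Step 4: privacy.* We have $\int A_0(K(x))\,d\mu(x)=2r^dA_0(E)\le2r^db$. Apply (1) to the set $K(x)$ and integrate:
$$\frac34\le2r^db\,(q+2n\epsilon')+\frac12.$$
Here $2r^dbq\le bq\le1/8$, so $n\epsilon'r^db\ge1/32$. By (2), $b\ge c(n\epsilon')^{-\theta}$. Letting $b$ decrease to $2^dR(\mathcal M,\mathcal P)$ completes the proof. □

## B. Proof of Theorem 3

We analyze thinning and splitting, and use whichever has the better bound.

**Thinning.** Let $\pi=\tanh(\epsilon/2)\ge\epsilon/3$, and use cubic cells of side $h=1/\lceil N^{1/(d+a)}\rceil$. The retained indices, fictitious records, ordering and positions within cells are all determined by the seed. The fan-in is therefore $1$.

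The release is a post-processing of the vector $Z$ of cell counts, taken before the extra uniform record is added. Fix an index $i$, and let $Z^-$ be this vector without the contribution of record $i$. For each coordinate vector $e$, the geometric counts ensure that $\Pr[Z^-=z-e]\le2\Pr[Z^-=z]$. If $e$ corresponds to the cell of record $i$, then
$$\Pr[Z=z]=(1-\pi)\Pr[Z^-=z]+\pi\Pr[Z^-=z-e].$$
This lies between $1-\pi$ and $1+\pi$ times $\Pr[Z^-=z]$, which does not depend on record $i$. Since $(1+\pi)/(1-\pi)=e^\epsilon$, the release is $(\epsilon,0)$-DP.

Let $M$ be the number of retained records, and $\Gamma\ge1$ the number of other records. These are independent, with $\mathbb E\Gamma=s+1$ and $\mathbb E[1/(M+1)]\le1/(n\pi)\le3/N$. Given $M$, the released versions of the retained records are i.i.d. from $\Pi P$. By Proposition 1,
$$\mathbb E\|P^*-P\|\le\mathbb E\frac\Gamma{M+1}+C\,\mathbb E\frac1{\sqrt{M+1}}+Ch^a\le C(N^{-\theta}+N^{-1/2}).$$

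**Splitting.** The theorem is trivial if $N<2$. If $q>N/2$, replace $q$ by $\lfloor N/2\rfloor$, for which $\log^{2d+1}(2q)/q\le CN^{-1/2}$. We may thus assume that $q\le N/2$. The groups then contain $m=q\lfloor N/(2q)\rfloor\in[N/4,N/2]$ records in total.

Let $L=\lceil\log_2(2q)\rceil$, and consider all boxes whose sides are dyadic intervals of levels $0,\dots,L$. There are at most $2^{d(L+1)}$ such boxes, and each point lies in $(L+1)^d$ of them. In each group, add independent Laplace noise of scale $2(L+1)^d$ to every box count. Among distributions that are uniform within each finest cell, choose $Q$ to minimize the largest difference between $qQ(I)$ and the noisy count of a box $I$. Produce each of $m$ output records by choosing a group uniformly and sampling from its fit. With the groups, noise and choices in the seed, the fan-in is $q$.

As a function of the $m$ selected records, the procedure is $(1,0)$-DP. Running a $(1,0)$-DP algorithm on a uniform sample of $m$ out of $n$ records is $(\log(1+(e-1)m/n),0)$-DP (Balle et al., 2018). Since $m/n\le\epsilon/2$, the release is $(\epsilon,0)$-DP.

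Let $\eta$ be the largest absolute noise in a group, so that $\mathbb E\eta\le CL^{d+1}$. The histogram of the group is a candidate fit, so $Q$ differs from it by at most $2\eta/q$ on each box. Each $[0,t]$ with $t$ on the finest grid is, up to a set of volume zero, a disjoint union of at most $L^d$ boxes. By Proposition 1(ii), the expected KS distance between $Q$ and the histogram is at most $CL^{2d+1}/q$.

The same bound holds between the average fit and the histogram of all $m$ selected records. Proposition 1 now gives
$$\mathbb E\|P^*-P\|\le C\big(m^{-1/2}+L^{2d+1}/q+2^{-La}\big),$$
which is the required bound. □

## C. Proof of Theorem 5

We begin with the privacy of the BM. Part (iii) is used in Appendix E.

**Lemma 3.** *Let $k\ge1$.*

(i) *If $k\ge m/\epsilon$, the BM is $(\epsilon,0)$-DP.*

(ii) *If $2em\le N$, the BM is $(\epsilon,(2em/N)^{\epsilon k})$-DP.*

(iii) *If $\epsilon k\ge10$, independent runs on any grids, of total size at most $n$, are jointly $(\epsilon,e^{-\epsilon^2k/20})$-DP.*

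*Proof.* It suffices to bound the probability under $D$ that the log-likelihood ratio against $D'$ exceeds $\epsilon$. A grid contributes nothing if the changed record stays in its cell. Otherwise, let the two affected cells have smoothed counts $(z+1,z')$ under $D$ and $(z,z'+1)$ under $D'$, where $z,z'\ge k$. Put $W=n+ks$. The log-likelihood ratio of one draw is at most
$$\xi=\begin{cases}1/z&\text{with probability }(z+1)/W,\\-1/(z'+1)&\text{with probability }z'/W,\\0&\text{otherwise.}\end{cases}$$
Part (i) follows from $\xi\le1/k$.

For (ii), a total above $\epsilon$ requires more than $\epsilon z$ draws from the first cell. Their number is binomial with mean at most $2mz/n$. The Chernoff bound gives probability at most $(2em/N)^{\epsilon z}\le(2em/N)^{\epsilon k}$.

For (iii), note that $|\xi|\le1/k$, $\mathbb E\xi\le2/(kn)$ and $\mathbb E\xi^2\le3/(kn)$. For $1\le\tau\le k$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives $\mathbb Ee^{\tau\xi}\le\exp(5\tau^2/(kn))$. A sum of at most $n$ independent such terms exceeds $\epsilon$ with probability at most $\exp(5\tau^2/k-\tau\epsilon)$. Take $\tau=\epsilon k/10$. □

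*Proof of Theorem 5.* Write $m_0=N^{2\theta/(1+2\theta)}$, so that $m_0^{-1/2}=(m_0/N)^\theta\ge\alpha$.

*Lower bound.* Let $Q_D$ be the law of one released record given $D$. Take $p$ uniform. Given $D$, the number $Z$ of released records with $x_1\le1/2$ is binomial. If its success probability is outside $[1/4,3/4]$, then $\mathbb E[|Z/m-1/2|\mid D]\ge1/4$. Otherwise this expectation is at least half the mean absolute deviation of $Z/m$, which is at least $c/\sqrt m$. Hence, for any class $\mathcal C$ containing the uniform density,
$$R(\mathcal M,\mathcal C)\ge c/\sqrt m.\tag{5}$$
This proves the bound when $m\le m_0$.

For any integer $1\le l\le m$, apply DP to the event that the first $l$ records all lie in $S$. This gives $Q_D(S)^l\le e^\epsilon Q_{D'}(S)^l+\delta$, and so
$$Q_D(S)\le e^{\epsilon/l}Q_{D'}(S)+\delta^{1/l}.\tag{6}$$
If $m>m_0$, take $l=\min\{m,\lfloor\lambda\rfloor\}\ge\ell/2$. Then $\delta^{1/l}\le1/(2n)$, and Lemma 2 with $\epsilon'=\epsilon/l$ gives the bound.

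*Upper bound.* Use cubic cells of side $h$, with
$$h=1/\lceil\alpha^{-1/a}\rceil,\qquad m=\lceil\alpha^{-2}\rceil,\qquad k=\lceil C_0\ell/\epsilon\rceil,$$
where $C_0\ge2$ is a large constant. If $\ell=m_0$, then $m\le2\ell$, and Lemma 3(i) gives privacy.

Otherwise $\ell=\lambda<\infty$, so by assumption $\theta<1/2$ and $N\ge\sqrt n$. For $n$ above a constant,
$$2em/N\le4eN^{2\theta-1}\le(2n)^{-c}.$$
For large $C_0$, Lemma 3(ii) gives privacy with additive parameter at most $(2n)^{-cC_0\lambda}\le\delta$. For the remaining $n$, the size $m$ is bounded by a constant, and Lemma 3(i) applies after enlarging $C_0$.

The BM samples from $(n\Pi P_n+ksU)/(n+ks)$, where $P_n$ is the empirical distribution of $D$. By Proposition 1, its risk is at most
$$C(m^{-1/2}+ks/n+n^{-1/2}+h^a).$$
Here $ks/n\le C(\ell/N)\alpha^{-d/a}=C\alpha$, and $n^{-1/2}\le\alpha$ in both cases. The other two terms are at most $\alpha$ by construction. □

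## D. Proof of Theorem 6

Constants in this section depend on $d$ and $q$. Take any $b>R(\mathcal M,\mathcal Q)$, and let $A$ be the kernel from Lemma 1. Draw $X_1,\dots,X_q$ independently and uniformly from $\Sigma$, and draw $Y$ from $A(X_1,\dots,X_q;\cdot)$. Put
$$F(x_1,\dots,x_q;y)=\prod_{i=1}^q\|y-x_i\|_2^2.$$

**Lemma 4.** $\mathbb EF(X;Y)\le Cb$.

*Proof.* For $i\ge1$ and $y\in[0,1]$, we have $y^i=1-\int_0^1it^{i-1}\mathbb 1[y\le t]\,dt$. Multiplying over coordinates shows that $|\int f\,d\nu|\le2^d\|\nu\|$ for every monomial $f$.

Let $V$ be the space of polynomials of degree at most two. For a monomial $f$, define a symmetric $q$-linear form on $V$ by
$$\Psi_f(g_1,\dots,g_q)=\mathbb E\Big[\prod_ig_i(X_i)\Big(f(Y)-\frac1q\sum_if(X_i)\Big)\Big].$$
For $p\in\mathcal Q$, we have $|\Psi_f(p,\dots,p)|=|\int f\,d(T_P-P)|\le2^db$.

The positive multiples of elements of $\mathcal Q$ contain a neighborhood of the constant function $1$ in $V$. A symmetric form whose diagonal vanishes on $\mathcal Q$ is therefore zero, by polarization. So $\sup_{p\in\mathcal Q}|\Psi(p,\dots,p)|$ is a norm on the finite-dimensional space of symmetric $q$-linear forms. By equivalence of norms, $|\Psi_f(g_1,\dots,g_q)|\le Cb$ for all monomials $g_i\in V$.

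Finally, $F(X;X_i)=0$ for every $i$, so
$$\mathbb EF(X;Y)=\mathbb E\Big[F(X;Y)-\frac1q\sum_iF(X;X_i)\Big].$$
Since $F$ has degree two in each $x_i$, the right side is a fixed finite linear combination of such values of the $\Psi_f$. □

*Proof of Theorem 6.* Fix $q+1$ congruent cubes $U_0,\dots,U_q\subset\Sigma$ at mutual Euclidean distances at least $2\gamma$, where the cubes and $\gamma>0$ depend only on $d,q$.

Condition on the event that $X_l\in U_l$ for $l=1,\dots,q$, which has constant probability. Every input other than the one nearest to $Y$ is at distance at least $\gamma$ from $Y$. Hence
$$F(X;Y)\ge\gamma^{2(q-1)}\min_l\|Y-X_l\|_2^2.$$
Set $r=C_1\sqrt b$ with $C_1$ large. By Lemma 4 and Markov's inequality, $Y$ is within distance $r$ of some input with conditional probability at least $1/2$. So there is an index $i$ for which $\|Y-X_i\|_2\le r$ has conditional probability at least $1/(2q)$. We may assume that $r\le\gamma$, since otherwise $b\ge c$.

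Let $\mu$ be uniform on $U_i$, and let $P_0$ be uniform on the union of the other $q$ cubes. Define $A_0,A_1$ from $P_0$. (Lemma 1(b) does not require the density of $P_0$ to be in $\mathcal Q$.) Let $K(x)$ be the closed ball of radius $r$ about $x$. With constant probability, $q-1$ draws from $P_0$ occupy the cubes $U_l$, $l\notin\{0,i\}$, once each. By the symmetry of $A$,
$$\int A_1(x,K(x))\,d\mu(x)\ge c_1.$$

Let $E$ be the set of points within distance $\gamma$ of $U_i$. If all inputs lie in the support of $P_0$ and the output lies in $E$, then $F\ge\gamma^{2q}$. Since $F\ge0$ and $P_0^q$ has bounded density, Lemma 4 gives $A_0(E)\le Cb$. By Fubini's theorem,
$$\int A_0(K(x))\,d\mu(x)=\int_E\mu(K(y))\,dA_0(y)\le Cr^db\le Cb^{1+d/2}.$$
Suppose that a uniformly chosen released record is $(\epsilon',\delta')$-DP. Integrating (1) gives $c_1\le C(1+n\epsilon')b^{1+d/2}+n\delta'$. If $n\delta'\le c_1/2$, it follows that
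$$R(\mathcal M,\mathcal Q)\ge c(1+n\epsilon')^{-2/(d+2)}.\tag{7}$$
Taking $(\epsilon',\delta')=(\epsilon,\delta)$ proves the first claim.

For a bootstrap with $\delta=0$, inequality (6) allows $(\epsilon',\delta')=(\epsilon/m,0)$. Use (5) if $m\le N^{4/(d+6)}$, and (7) otherwise. Each gives a lower bound of $cN^{-2/(d+6)}$. □

## E. Proof of Theorem 7

The runs have total size at most $n$, and $\epsilon k\ge20\log2>10$. Privacy therefore follows from Lemma 3(iii).

*Random error.* Run $j$ samples from $Q_j=(n\Pi_jP_n+ks_jU)/(n+ks_j)$. Hence
$$\nu_j-\Pi_jP=\frac{n+ks_j}n\,\Pi_j(P_j^*-Q_j)+\Pi_j(P_n-P).$$
We have $ks_j\le n^{1/4}B^{3d}\le2^{3d}n$, so Proposition 1 gives $\mathbb E\|\nu_j-\Pi_jP\|\le Cn^{-1/2}$. There are $G$ grids and $|c_j|\le2^d$, so
$$\mathbb E\Big\|\hat\nu-\sum_jc_j\Pi_jP\Big\|\le Cn^{-1/2}.\tag{8}$$

*Bias.* Let $\pi_l$ average a function on $[0,1]$ over each of $B^l$ equal intervals, and put $\pi_{-1}=0$. Define $\Delta_j=\bigotimes_i(\pi_{j_i}-\pi_{j_i-1})$. Expanding the products gives
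$$\sum_{|j|\le3d}\Delta_j=\sum_{|j|\le3d}c_j\Pi_j.$$
For $l\ge1$, the function $(\pi_l-\pi_{l-1})\mathbb 1_{[0,t_i]}$ has absolute value at most $1$ and is supported on one interval of length $B^{1-l}$. Its $L^1$ norm is thus at most $B^{1-l}$, and this bound also holds for $l=0$.

For $f=\mathbb 1_{[0,t]}$, it follows that $\|\Delta_jf\|_{L^1}\le B^{d-|j|}$ and that $f=\sum_j\Delta_jf$ in $L^1$. The averaging operators are self-adjoint and $B\ge2$, so
$$\Big|\Big(P-\sum_jc_j\Pi_jP\Big)([0,t])\Big|\le\|p\|_\infty\sum_{l>3d}(l+1)^dB^{d-l}\le C\|p\|_\infty B^{-2d}.$$
Since $B^{-2d}\le n^{-1/2}$, combining this with (8) proves the theorem. □
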